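\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\den}{den}
\newcommand{\Law}{\mathcal L}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{On the total variation dependence between the extremes of Oppenheim random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the largest and the smallest of the first $n$ digit ratios of an Oppenheim series become independent in total variation, as the extremes of an i.i.d.\ sample do. We consider, under Lebesgue measure, the series generated by an integer function $\varphi(h)\ge h$ that satisfies a regularity condition. In this class the answer is positive if and only if $\log(\varphi(h)/h)=o((\log h)^{1/3})$. Thus it is positive for the Engel series and negative for the Sylvester series. Given that the minimum exceeds $1$, we compute the distance from independence up to $o(1)$: it passes from $0$ to $1$ along an explicit integral of a theta function. For the same class we give an integral test for the zero-one law, which has a different threshold.
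\end{abstract}

\section{Introduction}

A basic fact of Extreme Value Theory is that the two ends of a large sample are almost independent. Write $\|\cdot\|$ for the total variation distance (the supremum over events) and
$$\beta(V,W)=\|\Law(V,W)-\Law(V)\otimes\Law(W)\|.$$
If $U_1,U_2,\dots$ are i.i.d.\ with a continuous law, then
\begin{equation}\label{iid}
\beta\Big(\max_{k\le n}U_k,\ \min_{k\le n}U_k\Big)\to0;
\end{equation}
see Falk and Reiss \cite{FR}. For dependent sequences one usually proves only that the joint distribution function factorizes in the limit, as Davis \cite{D} did in the stationary case.

We study \eqref{iid} for Oppenheim random variables. Given $\varphi:\mathbb N^*\to\mathbb N^*$, let $(B_n)_{n\ge1}$ be a Markov chain on $\mathbb N^*$, with any initial law, such that
$$P(B_{n+1}=k\mid B_n=h)=\frac{\varphi(h)}{k(k+1)},\qquad k\ge\varphi(h),$$
and put
$$R_n=\frac{B_{n+1}}{\varphi(B_n)},\qquad M_n=\max_{k\le n}R_k,\qquad Z_n=\min_{k\le n}R_k .$$
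The numbers $B_n+1$ evolve as the digits of an Oppenheim series under Lebesgue measure. The Engel series corresponds to $\varphi(h)=h$ and the Sylvester series to $\varphi(h)=h(h+1)$. In the notation of \cite{GH}, this is the case where $F$ is uniform, $q_n=0$ and $\varphi_n=\varphi$.

The metric theory of these series is developed in \cite{ERS,Ga,V}, and their ergodic properties are discussed in \cite{S,V}. In particular, for the Sylvester series $2^{-n}\log B_n$ converges \cite{ERS} to an absolutely continuous limit \cite{Ga2}. The work closest to ours is that of Giuliano and Hadjikyriakou \cite{GH}. In a more general scheme they obtain the Fr\'echet law for $M_n$ and a Leadbetter-type mixing condition. They also show that $P(Z_n>x,M_n\le y)-P(Z_n>x)P(M_n\le y)\to0$ at certain fixed levels and at levels tending to infinity. None of their conclusions depends on the growth of $\varphi$.

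Whether $\beta(M_n,Z_n)\to0$ does not seem to have been asked, and the answer does depend on the growth of $\varphi$. Consider the family
\begin{equation}\label{family}
\varphi(h)=\big\lceil h\exp\big(\lambda(\log h)^\theta\big)\big\rceil,\qquad\lambda>0,\quad0<\theta\le1,
\end{equation}
which runs from growth close to Engel's to growth like Sylvester's. Condition on $Z_n>1$, an event whose probability stays bounded away from $0$. We prove that
$$\beta(M_n,Z_n\mid Z_n>1)\to\begin{cases}0,&\theta<1/3,\\ \Theta\big(\sqrt{3/(2\lambda^3)}\big),&\theta=1/3,\\ 1,&\theta>1/3.\end{cases}$$
Here
$$\vartheta(v,w)=\sum_{r\in\mathbb Z}\frac{e^{-(w-r)^2/(2v)}}{\sqrt{2\pi v}},\qquad
\Theta(\sigma)=\frac12\int_0^\infty\!\!\int_0^1\big|\vartheta(\sigma^2u,w)-1\big|\,e^{-u}\,dw\,du .$$
As $v\to\infty$, $\vartheta(v,\cdot)\to1$ uniformly. We set $\vartheta(\infty,\cdot)=1$, $\Theta(\infty)=0$ and $\Theta(0)=1$. Then $\Theta$ is continuous on $[0,\infty]$, and $0<\Theta<1$ on $(0,\infty)$.

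The dependence has an arithmetic source. The ratio $R_k$ is a rational number, and its denominator reveals the size of $B_k$. On a suitable scale this size advances by about one unit per step, while its fractional part diffuses. The two extremes are independent when the fractional part has time to become uniform between the instants at which they occur.

Section 2 constructs this scale and replaces the digits by a chain without rounding. Section 3 contains the main estimates. Section 4 proves the formula for the dependence (Theorem \ref{main}) and the criterion for independence (Corollary \ref{iff}). Section 5 treats the zero-one law (Theorem \ref{01}).

\medskip
\noindent\textbf{Standing assumption.} All results are proved under the following condition: $\varphi(h)\ge h$, and there are $\gamma\in(0,1]$, $\theta\in[0,1]$ and a nondecreasing concave $C^1$ function $m:[0,\infty)\to[1,\infty)$ such that
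\begin{equation}\label{H}
1+\log\frac{\varphi(h)}h=m(\log h)+O(h^{-\gamma}),\qquad\lim_{x\to\infty}\frac{xm'(x)}{m(x)}=\theta .
\end{equation}
This covers the Engel series ($m=1$), the Sylvester series ($m=1+x$) and every polynomial $\varphi(h)\ge h$ with integer coefficients. It also covers \eqref{family}, with $m=1+\lambda x^\theta$ for $x\ge1$, continued linearly on $[0,1]$. We put
$$f(x)=x+m(x),\qquad\psi(x)=f(x)-1,\qquad\rho(x)=m'(x)/m(x),$$
$$x_0=0,\qquad x_{n+1}=f(x_n),\qquad m_n=m(x_n),\qquad\sigma_n=\sqrt n/m_n .$$
The function $\rho$ is nonincreasing and $\rho(x)\le1/x$. The reduced denominator of a rational number $r$ is $\den r$, and $C$ denotes a constant that may change from line to line.

We use three elementary properties of $\beta$. It does not increase when a function is applied to either argument. It changes by at most $3\epsilon$ when the joint law changes by $\epsilon$. It is lower semicontinuous under weak convergence of the joint law.

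\section{Preliminaries}

The scale is a solution of Abel's equation, obtained by a classical iteration (see \cite{K}).

\begin{lemma}\label{abel}
There is a concave increasing bijection $A$ of $[0,\infty)$ with $A(f(x))=A(x)+1$. Its right derivative satisfies
\begin{equation}\label{Ader}
\frac1{m(x)}\le A'(x)\le\frac{1+m'(x)}{m(x)} .
\end{equation}
Moreover, if $y\ge x$ and $y+u\ge x$, then
\begin{equation}\label{Ainc}
\Big|A(y+u)-A(y)-\frac u{m(y)}\Big|\le(|u|+u^2)\rho(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $T(x)=\int_0^xdy/m(y)$. The difference
$$T(f(x))-T(x)=\int_0^1\frac{m(x)\,du}{m(x+um(x))}$$
is at most $1$ and tends to $c=\int_0^1du/(1+um'(\infty))>0$ as $x\to\infty$. Let $f^l$ be the $l$-th iterate of $f$. The functions $A_l(x)=c^{-1}[T(f^l(x))-T(f^l(0))]$ are concave and nondecreasing, vanish at $0$, and satisfy $A_l(x_n)\le n/c$. By Helly's theorem a subsequence converges pointwise. The limit $A$ is concave, nondecreasing and solves the equation. The equation shows that $A$ is continuous at $0$ and unbounded, so $A$ is an increasing bijection.

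Concavity on $[x,f(x)]$ gives $A'(f(x))m(x)\le1\le A'(x)m(x)$. Since $A'(x)=(1+m'(x))A'(f(x))$, we get \eqref{Ader}. For $z$ between $y$ and $y+u$ we have $|A'(z)-1/m(z)|\le\rho(x)$ and $|1/m(z)-1/m(y)|\le|u|\rho(x)$. Integration gives \eqref{Ainc}.
\end{proof}

Since $A(x_n)=n$, we may write $m_t=m(A^{-1}(t))$ for real $t\ge0$. The substitution $t=A(x)$, together with \eqref{Ader} and $\int_0^\infty m'/m^2\le1$, gives
\begin{equation}\label{sums}
\sum_k\rho\big(A^{-1}(k/2)\big)<\infty,\qquad\quad\sum_km_k^{-2}<\infty\iff\int_0^\infty\frac{dx}{m(x)^3}<\infty .
\end{equation}
By \eqref{H}, $m$ is regularly varying with index $\theta$. If $\theta<1$, then $m'\to0$ and Karamata's theorem \cite{BGT} yields
\begin{equation}\label{RV}
A(x)\sim\frac x{(1-\theta)m(x)},\qquad A(x)m'(x)\to\kappa:=\frac\theta{1-\theta},\qquad\sigma_n^2\sim\frac{x_n}{(1-\theta)m(x_n)^3}.
\end{equation}
In this case $m_t$ is regularly varying with index $\kappa$. If $\theta>1/3$, take $\theta'\in(1/3,\theta)$. Then $m(x)\ge x^{\theta'}/C$ and $A(x)\le Cx^{1-\theta'}$, so $m_t\ge t^{\theta'/(1-\theta')}/C$. Hence
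\begin{equation}\label{cases}
\sqrt t/m_t\to\infty\ \text{ if }\theta<1/3,\qquad\sqrt t/m_t\to0\ \text{ if }\theta>1/3 .
\end{equation}

We now use the well-known representation of the digits by independent variables (see \cite{V}). Let $(E_k)$ be i.i.d.\ standard exponential variables independent of $B_1$, and let
$$X_1=\log B_1,\qquad X_{k+1}=\log\varphi\big(\lfloor e^{X_k}\rfloor\big)+E_k .$$
Then $(\lfloor e^{X_k}\rfloor)$ has the law of $(B_k)$. From now on $P$ is the law of the path $(X_k)$, and $B_k=\lfloor e^{X_k}\rfloor$, $R_k$, $M_n$, $Z_n$ are regarded as functions of the path.

An \emph{unrounded chain} started at time $j$ is a sequence
\begin{equation}\label{chain}
X_{k+1}=\psi(X_k)+E_k,\qquad k\ge j,
\end{equation}
where the $E_k$ are i.i.d.\ standard exponential and independent of $X_j\ge0$. It is nondecreasing, and almost surely $X_k\ge k/2$ for large $k$. For $j\ge2$, let $P_j$ be the law under which $(X_1,\dots,X_j)$ is distributed as under $P$ and the path then follows \eqref{chain}. Note that $X_j$ has a density. Put $S_n=\{Z_n>1\}$ and $S=\bigcap_nS_n$.

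\begin{lemma}\label{red}
We have $\|P-P_j\|\to0$ as $j\to\infty$, and $P(S)>0$.
\end{lemma}

\begin{proof}
Under $P$ we have $B_{k+1}\ge B_k$, and $B_{k+1}\ge2B_k$ with conditional probability at least $1/2$. Hence
\begin{equation}\label{contr}
\E\big[B_{k+1}^{-\gamma}\mid B_1,\dots,B_k\big]\le\tfrac12(1+2^{-\gamma})B_k^{-\gamma}.
\end{equation}
Since $\psi$ is Lipschitz, \eqref{H} gives
\begin{equation}\label{round}
|\log\varphi(B_k)-\psi(X_k)|\le CB_k^{-\gamma}.
\end{equation}
The laws of $c+E_k$ and $c'+E_k$ are at distance at most $|c-c'|$. Coupling the transitions one at a time, we get $\|P-P_j\|\le C\sum_{k\ge j}\E B_k^{-\gamma}$, which tends to $0$ by \eqref{contr}.

Next, $P(R_k=1\mid B_1,\dots,B_k)=1/(1+\varphi(B_k))\le B_k^{-\gamma}$. Given $B_1$ and $B_2$, the probability that $R_k=1$ for some $k\ge2$ is therefore at most $CB_2^{-\gamma}$. With positive probability $R_1>1$ and $CB_2^{-\gamma}<1$.
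\end{proof}

The next decomposition is of the kind used for growth processes by Keller, Kersting and R\"osler \cite{KKR}.

\begin{lemma}\label{phase}
For an unrounded chain, consider the martingale
$$N_k=\sum_{i=j}^{k-1}\frac{E_i-1}{m(f(X_i))}.$$
Almost surely $A(X_k)/k\to1$, $\sum_k(1+E_k^2)\rho(X_k)<\infty$, and $A(X_k)-k-N_k$ converges.
\end{lemma}

\begin{proof}
Apply \eqref{Ainc} with $x=X_k$, $y=f(X_k)$ and $u=E_k-1$:
$$A(X_{k+1})-A(X_k)-1=N_{k+1}-N_k+O\big((1+E_k^2)\rho(X_k)\big).$$
The increments of $N$ have variance at most $1$, so $N_k=o(k)$ almost surely. As $\rho(X_k)\to0$, the first claim follows. Consequently $\rho(X_k)\le\rho(A^{-1}(k/2))$ for large $k$, and \eqref{sums} gives the second claim. The third follows by summing the display.
\end{proof}

Let $K=K_n$ and $L=L_n$ be the indices of the largest and the smallest of $E_j,\dots,E_n$. Call a pair $(a,b)$ \emph{typical} if
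$$\tfrac34\log n\le a\le2\log n,\qquad0\le b\le(\log n)/n .$$
The pair $(E_K,E_L)$ is typical with probability tending to $1$.

\begin{lemma}\label{loc}
For fixed $j$, $P_j(M_n\ne R_K)\to0$ and $P_j(S\cap\{Z_n\ne R_L\})\to0$.
\end{lemma}

\begin{proof}
By \eqref{round}, $\log R_k=E_k+O(e^{-\gamma X_k})$ for $k\ge j$. Almost surely, $X_k\ge k/2$ and $k^{-2}\le E_k\le2\log k$ for large $k$. So, almost surely for large $n$:
\begin{itemize}
\item if $k\le n^{1/4}$, then $\log R_k\le\frac23\log n$, and on $S$ also $\log R_k\ge n^{-2/3}$;
\item if $k>n^{1/4}$, then $|\log R_k-E_k|\le n^{-3}$.
\end{itemize}
With probability tending to $1$ we have $K,L>n^{1/4}$, the pair $(E_K,E_L)$ is typical, and the other $E_k$ with $j\le k\le n$ lie in $[E_L+n^{-2},E_K-n^{-2}]$. Both claims follow.
\end{proof}

\section{Some useful estimates}

We first show that the fractional part of $A(X_k)$ cannot concentrate.

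\begin{lemma}\label{atom}
For an unrounded chain such that $X_j$ has a density, every weak limit point of the laws of $A(X_k)\bmod1$ is atomless.
\end{lemma}

\begin{proof}
Fix the sequence $(E_i)$ and let $X_k=X_k^x$ be the chain started at $x\in[0,b]$. The right derivative of $x\mapsto A(X_k^x)$ is $A'(X_k)\prod_{i=j}^{k-1}\psi'(X_i)$. By the mean value theorem, for some $y_i\in[X_i,X_{i+1}]$,
$$\frac{m(X_{i+1})}{m(X_i)}=\psi'(y_i)+\frac{m'(y_i)(E_i-1)}{m(X_i)}.$$
The left side and $\psi'(y_i)$ are both at least $1$, and $X_i\ge X_i^0$. So their logarithms differ by at most $(1+E_i)\rho(X_i^0)$, which is almost surely summable by Lemma \ref{phase}. Since $\psi'$ is nonincreasing, telescoping gives $1\le\prod_i\psi'(X_i)/\psi'(y_i)\le\psi'(0)$. Thus $\prod_i\psi'(X_i)$ is comparable to $m(X_k)/m(x)$. By \eqref{Ader}, the derivative lies in $[c,1/c]$ for all $k$ and all $x\in[0,b]$, where $c>0$ depends only on $b$ and $(E_i)$.

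If $I$ is an arc of $\mathbb R/\mathbb Z$, the set of $x\in[0,b]$ with $A(X_k^x)\bmod1\in I$ therefore has measure at most $(b/c+2)|I|/c$. Since $X_j$ has a density and is independent of $(E_i)$, it follows that $P(A(X_k)\bmod1\in I)\to0$ as $|I|\to0$, uniformly in $k$ and $I$.
\end{proof}

Next we show that $A(X_k)$ can be read from $R_k$ alone, even when $R_k$ is an extreme. For rational $r$ put
$$\Psi(r)=A(\log\den r)-1 .$$

\begin{lemma}\label{den}
Let $\theta>0$. For an unrounded chain, $\Psi(R_k)-A(X_k)\to0$ in probability as $k\to\infty$. The same holds for $k=K$ and for $k=L$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $\ell=\varphi(B_k)$ and $g_k=\gcd(B_{k+1},\ell)$, and let $I$ be an interval. Given $X_k$, the law of $e^{X_{k+1}}$ restricted to $\{E_k\in I\}$ has a density bounded by $e^{-X_k}$, which vanishes to the left of some point and is nonincreasing to its right. Compare each cell $[di,di+1)$ with the block $[di-d+1,di+1)$. Only one block contains that point, so
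$$P(d\text{ divides }B_{k+1},\ E_k\in I\mid X_k)\le P(E_k\in I)/d+e^{-X_k}.$$
The von Mangoldt function satisfies $\sum_{d\mid\ell}\Lambda(d)=\log\ell\le C(1+X_k)$. Splitting at $d=\log\ell$ and using $\sum_{d\le y}\Lambda(d)/d\le\log y+C$ for $y\ge1$, we also get $\sum_{d\mid\ell}\Lambda(d)/d\le C\log(2+X_k)$. Since $\log g_k=\sum_{d\mid g_k}\Lambda(d)$,
$$\E[\log g_k;\,E_k\in I\mid X_k]\le C\,P(E_k\in I)\log(2+X_k)+C(1+X_k)e^{-X_k}.$$
Let $H_k=\{\log g_k>m(X_k)^{1/2}\}$. As $\theta>0$, Markov's inequality gives
$$P(H_k,\ E_k\in I,\ X_k\ge k/2)\le\eta_kP(E_k\in I)+Ce^{-k/4},$$
where $\eta_k\downarrow0$ does not depend on $I$. The choice $I=(0,\infty)$ shows that $P(H_k)\to0$. Now take $I=(\log(n/c),\infty)$ or $I=(0,c/n)$, sum over $\sqrt n\le k\le n$, and let first $n\to\infty$ and then $c\to\infty$. This gives $P(H_K)+P(H_L)\to0$.

Outside $H_k$ we have $\log\den R_k=f(X_k)+O(m(X_k)^{1/2})$ by \eqref{round}, and this exceeds $X_k$ when $X_k$ is large. Then \eqref{Ader} gives $|\Psi(R_k)-A(X_k)|\le Cm(X_k)^{-1/2}$, which tends to $0$.
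\end{proof}

The last estimate concerns the chain conditioned on the values of the extremes. For typical $(a,b)$, let $\nu$ be the density of the exponential law conditioned on $(b,a)$. Its mean is $\mu=1+O(n^{-3/4}\log n)$, its variance is $1+o(1)$, and its third moment is bounded. Extend $\psi$ linearly to an increasing $C^1$ bijection of $\mathbb R$. The transition densities of \eqref{chain} with noise $\nu$ are
$$\pi_1(z,y)=\nu(y-\psi(z)),\qquad\pi_{r+1}(z,y)=\int\pi_r(\psi(z)+u,y)\,\nu(u)\,du .$$
On the scale $A$ they become $p_r(s,t)=\pi_r(A^{-1}(s),A^{-1}(t))/A'(A^{-1}(t))$. Put
$$G(s,t)=\sum_{r\ge1,\ |r-(t-s)|\le n^{3/4}}p_r(s,t).$$

\begin{proposition}\label{green}
Let $\delta>0$, and let $n\to\infty$ along a sequence on which $\sigma_n\to\sigma\in(0,\infty]$. Uniformly for typical $(a,b)$, $s\ge\delta n$ and $s+\delta n\le t\le n$,
$$G(s,t)\ge\vartheta\big(\sigma^2\log(t/s),\,t-s\big)-o(1).$$
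\end{proposition}

\begin{proof}
By \eqref{cases} we have $\theta\le1/3$, so \eqref{RV} applies. All estimates below are uniform in $a,b,s,t$ and in the indices $r$ occurring in $G(s,t)$. Put $v=\int_s^tm_u^{-2}du$, so that $v\asymp\sigma_n^2$ and $v\le n$. If $\sigma=\infty$, then $v\to\infty$. If $\sigma<\infty$, then $\theta=1/3$, $\kappa=1/2$ and $v=\sigma^2\log(t/s)+o(1)$. It therefore suffices to prove $G(s,t)\ge\vartheta(v,t-s)-o(1)$. We obtain this from a central limit theorem for the reversed chain, made local by unimodality.

\emph{Step 1: unimodality.} Ibragimov's theorem \cite{I} states that the convolution of a unimodal density with a log-concave density is unimodal. The density $\nu$ is log-concave, and composition with an increasing function preserves unimodality. By induction, $\pi_r(\cdot,y)$ is bounded, compactly supported and unimodal (and continuous for $r\ge2$). Hence $p_r(\cdot,t)$ is unimodal.

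\emph{Step 2: the reversed chain.} Let $Y_0=A^{-1}(t)$ and $Y_{i+1}=\psi^{-1}(Y_i-\tilde E_i)$, where the $\tilde E_i$ are i.i.d.\ with density $\nu$. A change of variable at each step gives, for intervals $I\subset(0,\infty)$,
\begin{equation}\label{back}
\int_Ip_r(u,t)\,du=\E\big[W;\,Y_r\in A^{-1}(I)\big],\qquad W=\frac{A'(Y_r)}{A'(Y_0)}\prod_{i=1}^r\frac1{\psi'(Y_i)} .
\end{equation}
Let $\zeta_i=A(Y_i)-(t-i)$, and stop at the first index $\tau$ with $|\zeta_\tau|>n^{3/4}$. For $i\le r$ with $i<\tau$ we have $A(Y_i)\in[\delta n/2,2n]$. So $Y_i\asymp nm_n$, $Y_{i+1}>0$ and $m(Y_i)\sim m_{t-i}\asymp m_n$. Since $f(Y_{i+1})=Y_i+1-\tilde E_i$, inequality \eqref{Ainc} with $x=Y_i/2$ gives
$$\zeta_{i+1}-\zeta_i=A(Y_i+1-\tilde E_i)-A(Y_i)=\frac{\mu-\tilde E_i}{m(Y_i)}+O\Big(\frac{\log n}{n^{3/4}m_n}\Big).$$
Up to time $\tau\wedge r$, the error terms add up to $o(\sigma_n)$, and the main terms form a martingale with variance $O(\sigma_n^2)=O(n)$. Doob's inequality gives $P(\tau\le r)\to0$. Replacing $m(Y_i)$ by $m_{t-i}$ changes the stopped martingale by $o(\sigma_n)$ in $L^2$, and $\sum_{i<r}m_{t-i}^{-2}\sim v$. By Lyapunov's theorem, $\zeta_r/\sqrt v$ is asymptotically standard normal.

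On $\{\tau>r\}$, \eqref{RV} gives $\psi'(Y_i)=1+(\kappa+o(1))/(t-i)$. Thus $\prod_{i=1}^r\psi'(Y_i)=(t/s)^\kappa+o(1)$. Also $A'(Y_r)/A'(Y_0)\sim m_t/m_s\sim(t/s)^\kappa$. Hence $W=1+o(1)$ on this event.

\emph{Step 3: conclusion.} Let $\Phi'$ be the standard normal density, let $d_r=(s-t+r)/\sqrt v$, and fix $\eta>0$. By Step 1, $p_r(s,t)$ is at least the smaller of the averages of $p_r(\cdot,t)$ over $[s-\eta\sqrt v,s]$ and $[s,s+\eta\sqrt v]$. By \eqref{back} and Step 2,
$$\sqrt v\,p_r(s,t)\ge\min_{|u|\le\eta}\Phi'(d_r+u)-o(1).$$
As $\eta$ is arbitrary, $\sqrt v\,p_r(s,t)\ge\Phi'(d_r)-o(1)$. Recall that $v$ is bounded away from $0$. For fixed $c$ there are $O(\sqrt v)$ indices with $|d_r|\le c$, and all of them occur in $G(s,t)$. So
$$G(s,t)\ge v^{-1/2}\sum_{|d_r|\le c}\Phi'(d_r)-o(1).$$
As $c\to\infty$, the first term on the right tends to $\vartheta(v,t-s)$, uniformly for $v$ bounded away from $0$.
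\end{proof}

\section{The asymptotic dependence of the two extremes}

We begin with the unrounded chain.

\begin{proposition}\label{ideal}
For an unrounded chain such that $X_j$ has a density,
$$\beta(R_K,R_L)=\Theta(\sigma_n)+o(1).$$
\end{proposition}

\begin{proof}
Passing to subsequences, we may assume that $\sigma_n\to\sigma\in[0,\infty]$.

\emph{The case $\sigma>0$.} On $(0,n)^2$ define
$$J_n(s,t)=n^{-2}\vartheta\big(\sigma^2|\log(t/s)|,\,t-s\big),$$
and let $D=\{(s,t)\in[\delta n,(1-\delta)n]^2:|t-s|\ge\delta n\}$. Since $\vartheta(v,w)\le1+v^{-1/2}$, the integral of $J_n$ outside $D$ tends to $0$ with $\delta$, uniformly in $n$. On $D$ the first argument of $\vartheta$ is bounded away from $0$ and depends only on $(s/n,t/n)$. Averaging over the period of the second argument gives the following facts.
\begin{enumerate}
\item[(a)] Both marginals of $J_n$ are within $o(1)$ in $L^1$ of the uniform density on $(0,n)$.
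\item[(b)] The image of $J_n$ under $(s,t)\mapsto((s/n,s\bmod1),(t/n,t\bmod1))$ converges weakly to the law $J$ with density $\vartheta(\sigma^2|\log(u'/u)|,w'-w)$ at $((u,w),(u',w'))$.
\item[(c)] $\frac12\iint|J_n-n^{-2}|$ converges to the coefficient $\beta$ of $J$. This equals $\Theta(\sigma)$, because $|\log(u'/u)|$ is standard exponential when $u,u'$ are independent and uniform.
\end{enumerate}
We claim that
\begin{equation}\label{TV}
\big\|\Law\big(A(X_K),A(X_L),E_K,E_L\big)-J_n\otimes\Law(E_K)\otimes\Law(E_L)\big\|\to0 .
\end{equation}

Fix a small $\delta$ and $0<\epsilon<\delta/4$, and put $k_0=\lceil\epsilon n\rceil$. With probability at least $1-2\epsilon-o(1)$ we have $K,L\ge k_0$, the pair $(a,b)=(E_K,E_L)$ is typical, and $s_0=A(X_{k_0})\in[\epsilon n/2,2\epsilon n]$; the last point follows from Lemma \ref{phase}. Condition on $\{K,L\ge k_0\}$ and on such values of $a,b,s_0$. Then $(K,L)$ is uniform on the pairs of distinct indices in $[k_0,n]$. Given $(K,L)$, the other $E_k$ with $k_0\le k\le n$ are i.i.d.\ with density $\nu$.

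Let $(s,t)\in D$ with $s<t$. If $A(X_K)=s$, then $A(X_{K+1})$ equals
$$s^+=A\big(\psi(A^{-1}(s))+a\big)=s+1+O(m_n^{-1}\log n).$$
The conditional density of $(A(X_K),A(X_L))$ at $(s,t)$ is at least
$$n^{-2}\,G(s_0,s)\,G(s^+,t).$$
Indeed, a pair $r,r'$ of indices in these two sums corresponds to $K=k_0+r$ and $L=K+1+r'$. This value of $L$ is at most $k_0-s_0+t+1+2n^{3/4}\le n$.

We apply Proposition \ref{green}, with $\epsilon/2$ in place of $\delta$, to both factors. Since $s/s_0\ge\delta/(2\epsilon)$, we get $G(s_0,s)\ge1-\eta-o(1)$, where $\eta\to0$ as $\epsilon\to0$ for fixed $\delta$. Since either $\sigma=\infty$ or $m_n^{-1}\log n\to0$, we get $G(s^+,t)\ge n^2J_n(s,t)-o(1)$. The case $t<s$ is symmetric, with $b$ in place of $a$.

Thus the conditional density is at least $(1-\eta)J_n-o(n^{-2})$ on $D$. It has integral $1$, and $J_n$ has integral $1+o(1)$. Their $L^1$ distance is therefore at most $2\eta+2\iint_{D^c}J_n+o(1)$. Let $n\to\infty$, then $\epsilon\to0$, then $\delta\to0$. Together with $\beta(E_K,E_L)\to0$, which is \eqref{iid}, this proves \eqref{TV}.

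Now $R_k$ is a fixed function of $(A(X_k),E_k)$. So \eqref{TV}, (a) and (c) give $\limsup\beta(R_K,R_L)\le\Theta(\sigma)$, which settles the case $\sigma=\infty$. If $\sigma<\infty$, then $\theta=1/3$. By \eqref{TV}, (b) and Lemma \ref{den}, the pair
$$\big(\Psi(R_K)/n,\ \Psi(R_K)\bmod1\big),\qquad\big(\Psi(R_L)/n,\ \Psi(R_L)\bmod1\big)$$
converges in law to $J$. Lower semicontinuity gives $\liminf\beta(R_K,R_L)\ge\Theta(\sigma)$.

\emph{The case $\sigma=0$.} Here $\theta\ge1/3$. For every $\epsilon>0$ we have $n/m_{\epsilon n/2}^2\to0$, by \eqref{cases} if $\theta>1/3$ and by regular variation if $\theta=1/3$. Let $k_0=\lceil\epsilon n\rceil$. The event $\{A(X_{k_0})\ge\epsilon n/2\}$ has probability tending to $1$, and on it the conditional variance of $N_n-N_{k_0}$ is at most $n/m_{\epsilon n/2}^2$. Doob's inequality and Lemma \ref{phase} give
$$\max_{k_0\le k\le n}\big|(A(X_k)-k)-(A(X_n)-n)\big|\to0\quad\text{in probability}.$$
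We have $K,L\ge k_0$ with probability at least $1-2\epsilon-o(1)$, and $\epsilon$ is arbitrary. By Lemma \ref{den},
\begin{equation}\label{lock}
\Psi(R_K)-A(X_n)\to0\quad\text{and}\quad\Psi(R_L)-A(X_n)\to0\quad\text{in }\mathbb R/\mathbb Z,\text{ in probability}.
\end{equation}
By Lemma \ref{atom}, every weak limit point of $(\Psi(R_K),\Psi(R_L))\bmod1$ is the law of a pair $(V,V)$ with $V$ atomless. Since $\beta(V,V)=1$, lower semicontinuity gives $\beta(R_K,R_L)\to1$.
\end{proof}

We can now return to the Oppenheim variables.

\begin{theorem}\label{main}
Let $\varphi(h)\ge h$ satisfy \eqref{H}. Then
$$\beta(M_n,Z_n\mid Z_n>1)=\Theta\Big(\frac{\sqrt n}{m_n}\Big)+o(1),\qquad n\to\infty,$$
where the left side is computed under $P(\cdot\mid Z_n>1)$.
\end{theorem}

\begin{proof}
Put $\eta_j=\|P-P_j\|+P(S_{j-1}\setminus S)$. By Lemma \ref{red}, $\eta_j\to0$ and $P(S)>0$. So for large $j$ and all $n\ge j$, the measures $P(\cdot\mid S_n)$ and $P_j^*=P_j(\cdot\mid S_{j-1})$ are at distance $O(\eta_j)$, and $P_j^*(S^c)=O(\eta_j)$. By Lemma \ref{loc},
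$$P_j^*\big((M_n,Z_n)\ne(R_K,R_L)\big)\le C\eta_j+o(1).$$
The event $S_{j-1}$ depends only on $X_1,\dots,X_j$. Hence, under $P_j^*$, $(X_k)_{k\ge j}$ is an unrounded chain and $X_j$ has a density. Proposition \ref{ideal} gives
$$\limsup_n\big|\beta(M_n,Z_n\mid S_n)-\Theta(\sigma_n)\big|\le C\eta_j,$$
and we let $j\to\infty$.
\end{proof}

The criterion for independence needs no conditioning.

\begin{corollary}\label{iff}
Let $\varphi(h)\ge h$ satisfy \eqref{H}. Then $\beta(M_n,Z_n)\to0$ if and only if
$$\log\frac{\varphi(h)}h=o\big((\log h)^{1/3}\big),\qquad h\to\infty .$$
\end{corollary}

\begin{proof}
The condition means that $m(x)=o(x^{1/3})$, and this is equivalent to $\sigma_n\to\infty$. Indeed, both statements fail if $\theta>1/3$; otherwise use \eqref{RV} and $x_{n+1}/x_n\to1$.

Suppose that $\beta(M_n,Z_n)\to0$. Condition the joint law and the product law on the event that the second coordinate exceeds $1$, which has probability at least $P(S)>0$. We see that $\Law(M_n,Z_n\mid S_n)$ is within $o(1)$ of a product law. By Theorem \ref{main}, $\Theta(\sigma_n)\to0$, so $\sigma_n\to\infty$.

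Conversely, let $\sigma_n\to\infty$. By \eqref{TV}, the law of $R_K$ is within $o(1)$ of a law that does not depend on the distribution of $X_j$. Apply this under $P_j$ and under $P_j^*$, use Lemma \ref{loc}, and let $j\to\infty$. We get $\|\Law(M_n)-\Law(M_n\mid S_n)\|\to0$. Under $P$ we have $Z_n=1$ outside $S_n$, so
$$\Law(M_n,Z_n)=P(S_n)\Law(M_n,Z_n\mid S_n)+\big[\Law(M_n)-P(S_n)\Law(M_n\mid S_n)\big]\otimes\delta_1 .$$
By Theorem \ref{main}, the right side is within $o(1)$ of $\Law(M_n)\otimes\Law(Z_n)$.
\end{proof}

\begin{remark}
For the family \eqref{family} with $\theta=1/3$, \eqref{RV} gives $\sigma_n^2\to3/(2\lambda^3)$. With \eqref{cases}, this proves the three limits stated in the Introduction. If $\varphi(h)\ge h$ is a polynomial with integer coefficients, the limit is $0$ in degree one and $1$ in every higher degree.
\end{remark}

\begin{remark}
For the Sylvester series the dependence can be seen directly. Here $f(x)=2x+1$ and $A(x)=\log_2(1+x)$. By \eqref{lock} and the comparison in the proof of Theorem \ref{main}, given $Z_n>1$, the distance from
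$$\log_2\frac{\log\den M_n}{\log\den Z_n}$$
to the nearest integer tends to $0$ in probability.
\end{remark}

\begin{remark}\label{weak}
The usual weak limits do not detect the transition. Under $P_j^*$ the variables $E_j,E_{j+1},\dots$ are i.i.d. In the proof of Lemma \ref{loc}, $\log R_K$ and $\log R_L$ are within $n^{-3}$ of $E_K$ and $E_L$ with probability tending to $1$. So, for every $\varphi$ in our class and $x,y>0$,
$$P\big(M_n\le ny,\ Z_n>1+x/n\mid Z_n>1\big)\to e^{-1/y}e^{-x}.$$
\end{remark}

\section{A zero-one law for Oppenheim expansions}

The same tools decide when $(R_n)$ satisfies Kolmogorov's zero-one law. Integral tests of the following form are known for the fluctuations of growth processes \cite{KKR} and for the tail $\sigma$-field of one-dimensional diffusions \cite{R}. Lemma \ref{den} lets us pass from the digits to their ratios.

\begin{theorem}\label{01}
Let $\varphi(h)\ge h$ satisfy \eqref{H}. The tail $\sigma$-field of $(R_n)$ is trivial if and only if
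$$\int_0^\infty\frac{dx}{m(x)^3}=\infty .$$
\end{theorem}

\begin{proof}
Suppose that the integral converges, so that $\theta\ge1/3$. Under $P_j$, Lemma \ref{phase} and \eqref{sums} show that $\sum_im(f(X_i))^{-2}<\infty$ almost surely. Hence $N_k$ converges, and $A(X_k)-k$ has an almost sure limit $\xi$. By Lemma \ref{atom}, $\xi$ is atomless. By Lemma \ref{den}, $\Psi(R_k)-k\to\xi$ in probability. Since $\|P-P_j\|\to0$, these three statements about $\xi$ also hold under $P$. Along a subsequence $\Psi(R_k)-k$ converges almost surely, so the tail $\sigma$-field of $(R_n)$ carries an atomless variable.

Suppose now that the integral diverges. Then $\theta\le1/3$ and $V_k=\sum_{i<k}m_i^{-2}\to\infty$. For any unrounded chain, $m(f(X_i))\sim m_i$ almost surely, by Lemma \ref{phase} and regular variation. The martingale $N_k-\sum_{j\le i<k}(E_i-1)/m_i$ therefore has predictable variation $o(V_k)$, and so it is $o(\sqrt{V_k})$ in probability. By Lindeberg's theorem and Lemma \ref{phase}, $(A(X_k)-k)/\sqrt{V_k}$ is asymptotically standard normal.

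Let $X$ and $X'$ be independent unrounded chains started at time $l$ from $x\le x'$. By the above, $P(X_k>X_k')\to1/2$. Put
$$\tau=\min\{k\ge l:X_{k+1}\ge\psi(X_k')\}.$$
We have $X_k\le X_k'$ for $k\le\tau$, so $P(\tau<\infty)\ge1/2$. Define $X_k''=X_k'$ for $k\le\tau$ and $X_k''=X_k$ for $k>\tau$. Given both chains up to time $k$, the variable $X_{k+1}''-\psi(X_k'')$ is standard exponential. On $\{\tau=k\}$ this is the lack of memory of the exponential law, and on $\{\tau>k\}$ and $\{\tau<k\}$ it is immediate. Thus $X''$ is an unrounded chain started from $x'$, and it eventually coincides with $X$ with probability at least $1/2$.

Let $H$ be a tail event of $(X_k)$, and let $h_l(x)$ be its probability for the unrounded chain started from $x$ at time $l$. The coupling gives $|h_l(x)-h_l(x')|\le1/2$ for all $l,x,x'$. Under $P_j$ we have $h_l(X_l)\to1_H$ almost surely, by martingale convergence. Hence $P_j(H)\in\{0,1\}$, and letting $j\to\infty$ we get $P(H)\in\{0,1\}$. Every tail event of $(R_n)$ is a tail event of $(X_k)$.
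\end{proof}

\section{Discussion}

Within the class \eqref{H}, three forms of weak dependence hold in three different ranges. The normalized extremes are always independent in the weak limit (Remark \ref{weak}). The zero-one law holds exactly when $\sum_nm_n^{-2}=\infty$. The extremes are asymptotically independent in total variation exactly when $nm_n^{-2}\to\infty$.

The last condition is strictly stronger than the second. The zero-one law requires the fractional part of $A(X_k)$ to be forgotten eventually. Independence of the extremes requires it to be forgotten between two times of the same order. For example, the family \eqref{family} with $\theta=1/3$ has a trivial tail $\sigma$-field and dependent extremes. If $m(x)\sim(x\log x)^{1/3}$, the tail $\sigma$-field is still trivial, although $\beta(M_n,Z_n\mid Z_n>1)\to1$. The Leadbetter-type condition of \cite{GH} involves only the events $\{R_k>u\}$, and it holds in all these cases.

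\begin{remark}
We have treated only the uniform distribution function $F$, with $q_n=0$ and $\varphi_n=\varphi$. The proofs use the log-concavity of the exponential density in Proposition \ref{green} and its lack of memory in Theorem \ref{01}. We make no claim for the other generalized Oppenheim schemes of \cite{GH}.
\end{remark}

\end{document}
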